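# The Price of Label Noise in Learning with Mistakes and Abstentions

Claude

*Autonomous unpublished manuscript*

## Abstract

An online classifier that may abstain can keep its mistakes under a hard budget. For realizable data, Zhang and Chaudhuri showed that the Extended Littlestone's Dimension gives the optimal number of nontrivial rounds, that is, mistakes plus abstentions. This paper determines how that trade-off degrades when $l$ labels are wrong.

Suppose a class can be learned in the realizable case with $k\ge1$ mistakes and $m\ge k$ nontrivial rounds. We show that for every $r\ge k$ it can be learned with $l+r$ mistakes and
$$(m+\min\{l,r\})\cdot\big(O(1+l/r)\big)^{r/(r-k+1)}$$
nontrivial rounds. We prove a lower bound of the same form for all values of the four parameters.

Classes that can be learned with no mistakes obey a different law. For $l\le m$, making only $l$ mistakes costs $\tilde\Theta(m+m^{3/4}l^{1/2})$ nontrivial rounds in the worst case. Thus, up to logarithmic factors, the first $\sqrt m$ wrong labels are free and further ones are not.

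## 1 Introduction

When errors are expensive, a predictor should refer its doubtful cases to a person. The Knows What It Knows (KWIK) model [LLWS11] forbids mistakes and counts abstentions. Sayedi, Zadimoghaddam and Blum [SZB10] allow a budget of $k$ mistakes. Zhang and Chaudhuri [ZC16] solved the realizable case of this model for every class $\mathcal H$: the optimal number of nontrivial rounds is the Extended Littlestone's Dimension $\mathrm{ELdim}(\mathcal H,k)$.

They also introduced the non-realizable version, in which up to $l$ labels disagree with the target. Since $l$ mistakes are then unavoidable, we write the budget as $l+r$ and call $r$ the regret. They proved upper bounds of $e(l+r+1)|\mathcal H|^{1/(r+1)}$ for finite classes, and of
$$(l+r+1)\exp\Big(\frac{2(l+r+1)}{r-d+1}\Big)\tag{1}$$
for classes of Littlestone's dimension $d\le r$.

Two questions remain. First, these bounds do not involve the Extended Littlestone's Dimension of $\mathcal H$, so they do not say whether a good realizable trade-off survives noise. Second, the lower bounds of [ZC16] only exhibit budgets for which infinitely many abstentions are needed. They do not say what a feasible budget costs.

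We answer both questions with a reduction that makes any realizable learner tolerate noise, together with a matching lower bound. For each class on an infinite domain, this gives the exact least feasible budget. It also gives the trade-off curve up to constant factors in its two coordinates. For Littlestone's dimension $d$ and fixed $r$, it replaces (1) by the optimal rate $l^{r/(r-d+1)}$.

We then turn to classes with a KWIK bound $m$. Here a majority vote gives regret zero with $O(ml)$ abstentions. For $l\le m$ we show that the optimal number is $\tilde\Theta(m+m^{3/4}l^{1/2})$, and we find the rate for every positive regret as well.

## 2 The Setting

In each round the adversary shows a point $x\in\mathcal X$, the learner outputs $-1$, $+1$ or $\bot$, and a label in $\{-1,+1\}$ is revealed. Learners are deterministic and computationally unrestricted, and sequences may be arbitrarily long. A round is *nontrivial* if the learner errs or abstains. A learner has a *$(k,m)$ bound* on a set of sequences if on each of them it has at most $k$ mistakes and at most $m$ nontrivial rounds. All classes are nonempty.

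**Extended Littlestone's Dimension.** An *extended mistake tree* for $\mathcal H$ is a finite full binary tree with a point at each internal node. Each internal node has solid edges labeled $-1$ and $+1$ to its two children, and a dashed copy of one of these edges. Every root to leaf path must agree with some $h\in\mathcal H$. The tree is *$(k,t)$-difficult* if every such path with at most $k$ solid edges has length at least $t$. Then $\mathrm{ELdim}(\mathcal H,k)$ is the supremum of the $t$ for which a $(k,t)$-difficult tree exists.

**Fact** ([ZC16, Lemmas 1 and 2]). *$\mathrm{ELdim}(\mathcal H,k)$ is the least $m$ for which some learner has a $(k,m)$ bound on $\mathcal H$-realizable sequences.*

In particular, $\mathrm{ELdim}(\mathcal H,d)\le d$ if and only if Littlestone's dimension [L88] satisfies $\mathrm{Ldim}(\mathcal H)\le d$.

**Non-realizable Case.** Let $\mathcal H^l$ consist of the functions that differ from a member of $\mathcal H$ on at most $l$ points. A sequence is *$l$-biased* if it is $\mathcal H^l$-realizable. We study
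$$T(\mathcal H,l,r)=\mathrm{ELdim}(\mathcal H^l,l+r),\qquad W(k,m,l,r)=\sup\{T(\mathcal H,l,r):\mathrm{ELdim}(\mathcal H,k)\le m\}.$$

Call a sequence *$l$-corrupted* if some $h\in\mathcal H$ errs in at most $l$ rounds. A learner for such sequences handles $l$-biased ones by answering repeated points from memory. Conversely, tagging each point with its round turns an $l$-corrupted sequence into an $l$-biased one and preserves $\mathrm{ELdim}(\mathcal H,k)$. Hence $W$ is the same in the two models.

**Triangular Sequences.** A labeled sequence is *triangular* if each of its examples has a *witness*: a hypothesis that disagrees with this example and agrees with all earlier ones.

Consider the learner that abstains exactly when the consistent hypotheses disagree. On realizable data it never errs, and its abstentions form a triangular sequence of distinct points. Conversely, a learner that never errs must abstain on all but the last example of a triangular sequence. So triangular sequences have length at most $\mathrm{ELdim}(\mathcal H,0)+1$.

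## 3 The Price of Noise

Our first main result determines $W$ for $k\ge1$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $1\le k\le m$, $l\ge0$ and $r\ge k$, and put $\gamma=r/(r-k+1)$. Then*
$$(m+\min\{l,r\})\big(c(1+l/r)\big)^{\gamma}\le W(k,m,l,r)\le(m+\min\{l,r\})\big(C(1+l/r)\big)^{\gamma}.$$

The two sides are within a constant factor whenever $k$ is fixed or $r\ge2k$. For $r<k\le m$, unions of $k$ singletons show that $W=\infty$ [ZC16, Theorem 8].

### 3.1 Upper Bound

Let $\mathcal A$ be a learner with a $(k,m)$ bound on realizable sequences. Write $\mathcal A(S,x)$ for its output on $x$ after the history $S$. A *record* is a history of length at most $m$ in which every round is nontrivial for $\mathcal A$ and at most $k$ rounds are mistakes. Let $j(S)$ be $k$ minus the number of mistakes in $S$.

The algorithm keeps a weight $P(S)$ for each record, as if $\mathcal A$ ignored each example with probability $\beta$. It also counts its own mistakes $M$. Set
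$$n=l+r+1,\quad a=\frac nk,\quad \lambda=\frac r{m+r},\quad \beta=\big(4e^{2r}a^{k-1}\big)^{-1/(r-k+1)},\quad \alpha=\frac a\beta,$$
$$\psi(S)=\beta^{r-M}P(S)\,\alpha^{j(S)}e^{\lambda(m-|S|)},\qquad \Psi=\sum_S\psi(S),\qquad \Gamma_M=\frac{\alpha}{2e^{k}}\Big(1+\frac1a\Big)^M.$$
We call $B=\Gamma_M-\Psi$ the *reserve*. Abstentions add to the reserve, and the algorithm predicts only when the reserve can pay for a mistake.

**Algorithm 1.** Start with $M=0$ and weight $1$ on the empty record. In each round:

1. Receive $x$. For $y=\pm1$, let $\Delta(y)=\sum_{S:\mathcal A(S,x)\ne y}\psi(S)$. Let $\hat y$ minimize $\Delta(y)$, and put $\Delta=\Delta(\hat y)$.
2. Predict $\hat y$ if $\Delta\le\min\{1/4,\ \beta B/2\}$. Otherwise abstain.
3. Receive $y$. If the round was nontrivial, update all $S$ with $\mathcal A(S,x)\ne y$ simultaneously: move the weight $(1-\beta)P(S)$ to the extension of $S$ by $(x,y)$. Discard this weight if the extension is not a record.
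4. If the round was a mistake, increase $M$ by one.

**Lemma 1.** *Let $r\ge k\ge1$. On an $l$-corrupted sequence, Algorithm 1 makes at most $r$ more mistakes than the best hypothesis, and has at most $(m+r)(5000(1+l/r))^\gamma$ nontrivial rounds.*

At the cost of logarithmic regret, the same method needs no knowledge of $l$.

**Theorem 2.** *Let $\mathrm{ELdim}(\mathcal H,k)\le m$ with $k\ge1$, and let $0<\lambda\le1$. There is a learner whose number of mistakes $M$ satisfies, on every sequence,*
$$M\le L^*+k+1+2\lambda m+2k\log_2(1+M/k),$$
*where $L^*$ is the number of mistakes of the best hypothesis. It abstains at most $12(M+1)/\lambda$ times.*

### 3.2 Lower Bounds

One lower bound holds for all classes.

**Lemma 2.** *If $\mathcal X$ is infinite, then $T(\mathcal H,l,r)\ge\mathrm{ELdim}(\mathcal H,r)+l$ for $r\ge0$, and $\mathrm{ELdim}(\mathcal H^l,k)=\infty$ for $k<l$.*

The exponent $\gamma$ comes from incidences between points and hyperplanes. For a prime $q$, take as the domain all triples $(\Pi,j,i)$, where:

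- $\Pi\subseteq\mathbb F_q^k$ is the solution set of one affine equation, possibly empty or the whole space;
- $j\in\{0,\dots,m-k\}$;
- $i\in\mathbb N$ supplies fresh copies.

The class $\mathcal H_q$ has a hypothesis $h_{u,v}$ for each $u\in\mathbb F_q^k$ and each bit vector $(v_0,\dots,v_{m-k})$ with $v_0=1$. It equals $+1$ at $(\Pi,j,i)$ exactly when $u\in\Pi$ and $v_j=1$.

**Lemma 3.** *Let $1\le k\le m$ and $k\le r\le l$. Then $\mathrm{ELdim}(\mathcal H_q,k)\le m$ for every $q$, and for a suitable $q$,*
$$T(\mathcal H_q,l,r)\ge\frac{m+r}{16}\Big(\frac{\lfloor l/r\rfloor}{400}\Big)^\gamma .$$

### 3.3 Consequences

The realizable dimension governs the non-realizable problem for each individual class.

**Corollary 1.** *Let $\mathcal X$ be infinite, and let $\kappa$ be the least $k$ with $\mathrm{ELdim}(\mathcal H,k)<\infty$.*

*(a) The least mistake budget that allows a finite abstention bound on $l$-biased sequences is exactly $l+\kappa$.*

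*(b) For an absolute constant $C'$ and all $k\ge l\ge1$,*
$$\mathrm{ELdim}(\mathcal H,3k)+l\le\mathrm{ELdim}(\mathcal H^l,3k)\le C'\big(\mathrm{ELdim}(\mathcal H,k)+l\big).$$

Taking $k=m=d$ in Theorem 1 gives the rate for Littlestone classes.

**Corollary 2.** *For fixed $r\ge d\ge1$ and $l\to\infty$,*
$$\sup_{\mathrm{Ldim}(\mathcal H)\le d}T(\mathcal H,l,r)=\Theta\big(l^{r/(r-d+1)}\big).$$

So the budget $l+d$ costs $\Theta(l^d)$ nontrivial rounds. For fixed $d\ge2$, Theorem 1 also shows that $O(l)$ nontrivial rounds require regret $\Omega(\log l)$. The logarithm in Theorem 2 is therefore necessary, even when $l$ is known.

## 4 The KWIK Case

We now let $k=0$. The notation $\tilde\Theta$ hides powers of $\log m$.

**Theorem 3.** *For $1\le l\le m$ and $r\ge0$,*
$$W(0,m,l,r)=\tilde\Theta\Big(m+\min\Big\{\frac{ml}{r+1},\ m^{3/4}l^{1/2}\Big\}\Big).$$

For $\sqrt m\le l\le m$, allowing regret up to $m^{1/4}l^{1/2}$ saves at most logarithmic factors over regret zero. From there until $r=l$, the product of the regret and the number of nontrivial rounds is about $ml$.

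### 4.1 Lower Bound

**Lemma 4.** *Let $b\ge2$ and $n\ge2b$. There is a class with $\mathrm{ELdim}(\mathcal H,0)\le3300\,b^2\ln^2(nb)$ such that $T(\mathcal H,l,r)\ge nb/2$ whenever $b\lfloor l/n\rfloor>r+2n+b\ln n+2$.*

The adversary shows $n$ blocks of $b$ points. A hypothesis may fit $b$ of the blocks perfectly, but it has about one forced positive label in each remaining block. These forced labels keep the KWIK bound near $b^2$. Their cost is small compared with what the hypothesis gains on $b$ blocks in which the learner errs often.

### 4.2 Upper Bound

**Lemma 5.** *Let $l,m\ge1$ and $\mathrm{ELdim}(\mathcal H,0)\le m$. Then*
$$T(\mathcal H,l,0)=O\Big((l+m)\log^2(l+m)+(l+m)^{1/4}\sqrt{lm\log(l+m)}\Big).$$

The proof walks down an extended mistake tree. It uses three tests, which protect against hypotheses that contradict few, many, or an intermediate number of the dashed labels.

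Lemmas 2 and 5 also give the rate $l$, up to logarithmic factors, when $l\ge m^2$. For $k=0$ and $m<l<m^2$, the optimal rate at small regret remains open.

## 5 Related Work

The closest work is [ZC16], whose model and dimension we use. Its counting bound (Theorem 4 there), evaluated more carefully than in (1), gives $O(l^{(r+1)/(r-d+1)})$ for fixed $r$ and $d$. Corollary 2 shows that this exponent is not optimal. Efficient realizable learners for particular classes appear in [SZB10, DZ13], and [SS11] treats misspecified KWIK regression. The quantity $\mathrm{ELdim}(\mathcal H,0)$ is a form of the combinatorial eluder dimension [LKFS22].

Without abstentions, the conversion of a realizable learner into a noise-tolerant one by weighting copies of it goes back to [CFHW96, AL99, BPS09]. Filmus et al. [FHMM23] obtain $l+\Theta(\sqrt{ld}+d)$ expected mistakes, and $2l+O(\sqrt{ld}+d)$ deterministically. Algorithm 1 belongs to this line of work, and running a learner on a random subsample is also central to [ABDMNY21]. The reserve rule is what makes the regret exactly $r$.

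Neu and Zhivotovskiy [NZ20] charge a fixed price for each abstention. They bound the expected combined loss of a randomized learner, and for Littlestone classes their bound grows with the horizon. In [GKCS21], labels are seen only after abstentions. In [GHMS23, BEGNY26, M26], an adversary injects points into an i.i.d. stream and abstentions on those points are free. These models do not ask for a hard mistake budget together with a bound on all abstentions that is independent of the horizon.

The exponent $1/\gamma$ also governs independent sets in partial Steiner systems [RS94], which suggested Lemma 3. The third test in Lemma 5 uses exponential weights for online packing as in [AAP93], applied to sets in the spirit of the containers of [KW82].

## A Proofs from Section 3

### Proof of Lemma 1

**The reserve.** Note that $\beta\le1/2$, $\alpha\ge1$, $\lambda\le1$ and $\lambda m\le r$. Initially
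$$\Psi=\alpha\beta^{r-k+1}a^{k-1}e^{\lambda m}\le\alpha e^{-r}/4\le\Gamma_0/2,$$
so $B\ge\Gamma_0/2$. Also $\Gamma_M\le e^k\Gamma_0=\alpha/2$ for $M\le n$.

Moving weight to an extension multiplies its contribution to $\Psi$ by at most $e^{-\lambda}$. An abstention therefore gives
$$B_{\rm new}\ge B+(1-\beta)(1-e^{-\lambda})\Delta(y)\ge B+\lambda\Delta/4.\tag{2}$$
After a mistake, the contribution of a record that predicted $\hat y$ is multiplied by at most $\beta^{-1}(\beta+1/\alpha)=1+1/a$. Every other contribution is multiplied by at most $1/\beta$. Thus
$$\Psi_{\rm new}\le(1+1/a)\Psi+\Delta/\beta.\tag{3}$$
By the prediction rule, a mistake gives
$$B_{\rm new}\ge B-\Delta/\beta\ge\max\{B/2,\ B-1/(4\beta)\}.\tag{4}$$
In particular $B$ stays positive.

**Mistakes.** Let $L(h)$ count the errors of $h$ in the nontrivial rounds so far. The total weight of the records consistent with $h$ is at least $\beta^{L(h)}$. Indeed, if $h(x)=y$, then the extension of a consistent record is realizable and hence is a record, so none of this weight is lost. If $h(x)\ne y$, at least a $\beta$ fraction remains.

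Suppose that, in a round starting with $M<n$, the difference $M-L(h)$ rises from $r$ to $r+1$ for some $h$. The algorithm then predicts $\hat y\ne h(x)$. Before the round,
$$\sum_{S\text{ consistent with }h}\beta^{r-M}P(S)\ge1.$$
The records that do not predict $\hat y$ contribute at most $\Delta\le1/4$ to this sum. A consistent record that predicts $\hat y$ errs on a realizable continuation, so it has $j(S)\ge1$. Such records contribute at most $\Psi/\alpha\le1/2$. This is a contradiction.

Since some $h$ has $L(h)\le l$, the $n$-th mistake never occurs, and $M\le L(h)+r$ holds for all $h$ throughout.

**Abstentions.** By (2), an abstention with $\Delta>1/4$ adds at least $\lambda/16$ to $B$. By (4) and $B\le\alpha/2$, the number of these abstentions is at most
$$\frac{16}\lambda\Big(\frac\alpha2+\frac n{4\beta}\Big)\le\frac{12n}{\lambda\beta}.$$
Every other abstention multiplies $B$ by at least $1+\lambda\beta/8$. If there are $N$ of them, then (4) gives $(1+\lambda\beta/8)^N2^{-n}\le e^k$, so $N\le18n/(\lambda\beta)$.

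Hence there are at most $31n/(\lambda\beta)$ nontrivial rounds. Using $(r/k)^{k-1}\le e^r$ and $n/r\le2(1+l/r)$, this is at most
$$124(m+r)(e^3n/r)^\gamma\le(m+r)\big(5000(1+l/r)\big)^\gamma.\qquad\blacksquare$$

### Proof of Theorem 2

Run Algorithm 1 with the given $\lambda$ and with
$$r=0,\quad\beta=\tfrac12,\quad a=a_M=1+M/k,\quad\alpha=2a_M,\quad\Gamma_M=2^{k+1}e^{\lambda m}a_M^{2k}.$$
Predict whenever $\Delta\le\beta B/2$.

Put $\rho=a_{M+1}/a_M$, so that $\rho^k\ge1+1/a_M$. The change of $\alpha$ after a mistake multiplies $\Psi$ by at most $\rho^k$. By (3), a mistake thus gives $\Psi_{\rm new}\le\rho^{2k}(\Psi+\Delta/\beta)$, and it at worst halves $B/\Gamma_M$. This ratio starts at $1/2$ and never exceeds $1$. By (2), each abstention multiplies it by at least $1+\lambda/16$. The abstention bound follows.

The weight of the records consistent with $h$ gives $2^{M-L(h)}\le\Psi\le\Gamma_M$. Taking logarithms proves the mistake bound. ∎

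### Proof of Lemma 2

Take a learner with a $(k,t)$ bound on $l$-biased sequences, where $t<\infty$. After any sequence consistent with some $h\in\mathcal H$, show fresh points. Give the label $-h(x)$ if the learner predicts $h(x)$, and the label $h(x)$ otherwise. Stop after $l$ flipped labels.

All these rounds are nontrivial, so the process ends, and it adds at least $l$ mistakes. Hence $k\ge l$, and the learner has a $(k-l,t-l)$ bound on realizable sequences. ∎

### An auxiliary lemma

The remaining lower bounds use a common adversary. In a *run*, it shows distinct points. It answers $+1$ when the learner predicts $-1$, which we call a *hit*, and it answers $-1$ otherwise. Every round of a run is nontrivial.

The *lead* of $h$ is the number of hits at which $h=+1$, minus the number of other rounds at which $h=+1$. The number of errors of $h$ equals the number of hits minus its lead.

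**Lemma 6.** *Suppose there are infinitely many points on which all hypotheses equal $-1$. Let a learner have an $(l+r,t)$ bound on $l$-biased sequences, with $t<\infty$.*

*(a) In a run with at most $l+r+1$ hits, every lead is at most $r$.*

*(b) A run with at most $l$ hits in which some lead is nonnegative has length at most $t$.*

*Proof.* The run in (b) is $l$-biased, which proves (b). For (a), suppose $h$ has lead at least $r+1$. Continue the run on fresh points where all hypotheses equal $-1$, until there are $l+r+1$ hits. Throughout, $h$ has at most $l$ errors, so this process must end. The learner has then exceeded its mistake budget. ∎

### Proof of Lemma 3

**The realizable learner.** Maintain an affine subspace $F$ containing $u$, initially $\mathbb F_q^k$. If $F\subseteq\Pi$, the label is determined by $v_j$. Predict it if $v_j$ is known, and otherwise abstain and learn $v_j$. If $F\not\subseteq\Pi$, predict $-1$, and after a mistake replace $F$ by $F\cap\Pi$. There are at most $k$ mistakes and $m-k$ abstentions.

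For the lower bound, put $a=\lfloor l/r\rfloor$ and $X=(a/400)^\gamma$. Once $q$ is chosen, fix a learner with a finite $(l+r,t)$ bound. We always show fresh copies, and we omit the copy index.

**Case $X<4a$.** Take $q>a$ and $a$ parallel hyperplanes. For each of them in turn, show the $m-k+1$ points $(\Pi,j)$, with $j=0$ last.

Suppose one hyperplane receives an $(r+1)$-th hit, and stop at the first such moment. Choose $u$ on that hyperplane, and for $j\ge1$ set $v_j=1$ exactly at its hits. This gives lead $r+1$, contrary to Lemma 6(a). So there are at most $ra\le l$ hits in total.

A vector $u$ outside all the hyperplanes gives lead $0$, so $t\ge(m-k+1)a$. Lemma 2 gives $t\ge l\ge ra$. Therefore $3t\ge(m+r)a\ge(m+r)X/4$.

**Case $X\ge4a$.** Here $a>400$. Choose a prime $q\in[X/2,X]$. Let $b=\lfloor(m-k)/(r+1)\rfloor+1$, and fix disjoint sets $J_1,\dots,J_{r+1}\subseteq\{1,\dots,m-k\}$ of size $b-1$.

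For any $R,V\subseteq\mathbb F_q^k$ with $|R|\ge9q$, there is a $\Pi$ with
$$\frac{|R|}{2q}\le|\Pi\cap R|\le\frac{2|R|}q,\qquad|\Pi\cap V|\le\frac{2|V|}q.\tag{5}$$
Indeed, for a uniformly random affine equation the events $u\in\Pi$ are pairwise independent and have probability $1/q$. By Chebyshev's inequality the first condition fails with probability at most $4/9$. By Markov's inequality the second fails with probability at most $1/2$.

The adversary proceeds in stages $i=1,\dots,r+1$, with $V_0=\mathbb F_q^k$. Stage $i$ starts with $R=V_{i-1}$ and $V_i=\emptyset$. It repeats the following step until it has had $a$ hits.

1. Choose $\Pi$ satisfying (5) for $R$ and $V_i$.
2. Show $(\Pi,j)$ for $j\in J_i$ and then for $j=0$, stopping at the first hit.
3. Remove $\Pi$ from $V_i$. If there was a hit, add $\Pi\cap R$ to $V_i$. Then remove $\Pi$ from $R$.

During stage $i$, each $u\in V_i$ has belonged to exactly one chosen $\Pi$ in each of the stages $1,\dots,i$, and each of those steps ended in a hit. Set $v_j=1$ for $j=0$ and for the coordinates of these hits, and $v_j=0$ otherwise. Then $h_{u,v}$ has lead $i$. In the same way each $u\in R$ gives lead $i-1$. By Lemma 6(a), stage $r+1$ has no hits and so never ends.

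Each step keeps at least a $1-2/q$ fraction of $R$ and of $V_i$, and a hit adds at least $|R|/(2q)$ elements to $V_i$. A stage completed in $s$ steps therefore has $|V_i|\ge\frac a{2q}(1-2/q)^s|V_{i-1}|$. Since $q^{r-k+1}\le(a/400)^r$, throughout the first $rq$ steps we have
$$|R|\ge q^k\Big(\frac a{2q}\Big)^re^{-3r}\ge q\Big(\frac{400}{2e^3}\Big)^r\ge9q.$$

So the adversary can perform $rq$ steps. At most $ra\le l$ of them end in a hit, and each of the others has $b$ rounds. Note that $q\ge2a$ and $rb\ge\max\{r,(m-k)/2\}\ge(m+r)/4$. Lemma 6(b) now gives $t\ge r(q-a)b\ge(m+r)X/16$. ∎

### Proof of Theorem 1

If $r\le\max\{2k,l\}$, then $m+r\le3(m+\min\{l,r\})$, and Lemma 1 gives the upper bound. Otherwise apply Lemma 1 with the smaller regret $\max\{2k,l\}$. Its exponent is at most $2$, so the bound is $O(m+l)$.

For $l\ge r$, the lower bound follows from Lemma 3 and $\lfloor l/r\rfloor\ge(1+l/r)/3$. For $l<r$, take all functions on an infinite domain that equal $-1$ outside $m$ fixed points. This class has Extended Littlestone's Dimension $m$ at every budget, so Lemma 2 gives
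$$W\ge m+l.\tag{6}$$
Inequality (6) holds for all parameters, including $k=0$. ∎

### Proof of Corollary 1

Both lower bounds follow from Lemma 2. Sufficiency in (a) follows from Lemma 1 if $\kappa\ge1$, and from Lemma 5 if $\kappa=0$.

For (b), let $m=\mathrm{ELdim}(\mathcal H,k)+l$, which we may assume finite, and let $k'=\min\{k,m\}$. Then $\mathrm{ELdim}(\mathcal H,k')\le m$. Apply Theorem 1 to $(k',m)$ with $r=2k$. Here $\gamma\le2$, $l/r\le1$ and $l+r\le3k$. ∎

## B Proofs from Section 4

### Proof of Lemma 4

**The class.** A *node* is a binary string of length less than $n$ with fewer than $b$ ones. Each node owns a block of $b$ points. A *leaf* is a string of length at most $n$ that ends with its $b$-th one. There are at most $n^b$ leaves and at most $bn^b$ points in blocks.

For a leaf $z$, a node $v$ and its points are called:

- *free* if $v1$ is a prefix of $z$;
- *locked* if $v0$ is a prefix of $z$;
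- *foreign* otherwise.

Each leaf has $b^2$ free points and at most $nb$ locked points.

Draw the values $f_z(x)$ independently. The value is $+1$ with probability $1/b$ if $x$ is locked for $z$, and with probability $1/2$ if $x$ is foreign. Let $\mathcal H$ contain the constant $-1$ and every function that agrees with some $f_z$ outside the free points of $z$. Add infinitely many points on which all hypotheses equal $-1$.

Let $Y_z$ count the locked points with $f_z=+1$, and put $w=2n+b\ln n+2$. Since $\mathbb E e^{Y_z}\le e^{2n}$, with probability at least $1-e^{-2}$ we have $Y_z\le w$ for all $z$.

**The KWIK bound.** Put $\Lambda=\ln(nb)$. A *configuration of type $(d,s)$*, where $s\le2b^2$, consists of distinct leaves $z_1,\dots,z_d$ and disjoint labeled sets $X_1,\dots,X_d$ of $s$ block points each. We require all but at most one point of $X_p$ to be free for $z_p$. The number of configurations of this type is at most
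$$\big(n^b\cdot bn^b\cdot b^{2(s-1)}2^s\big)^d\le e^{3d(b+s)\Lambda}.$$

A *pair* of the configuration is $(x,z_{p'})$ with $x\in X_p$ and $p<p'$. The configuration *occurs* if, in every pair that is not free, $f_{z_{p'}}(x)$ equals the label of $x$. If there are $N_f$ foreign pairs and $N_\ell$ locked pairs, this has probability at most $e^{-E}$, where $E=N_f/2+N_\ell/b$.

Suppose $sd\ge544b^2\Lambda$, so that $d\ge272\Lambda$. There are at least $sd^2/4$ pairs, and at most $db^2$ of them are free. Hence $N_f+N_\ell\ge sd^2/8$. A node that is free for $z_p$ and locked for $z_{p'}$ must be their longest common prefix. Hence $N_\ell\le(b+1)\binom d2\le bd^2$. There are two cases.

- If $s\ge16b$, then $N_f\ge sd^2/16$, so $E\ge sd^2/32\ge4d(b+s)\Lambda$.
- If $s<16b$, then $E\ge sd^2/(8b)\ge68db\Lambda\ge4d(b+s)\Lambda$.

So the probability that any configuration with $sd\ge544b^2\Lambda$ occurs is at most $\sum_{d,s\ge1}e^{-d(b+s)\Lambda}<1/2$. Fix an outcome in which none occurs and all $Y_z\le w$.

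Take a realizable triangular sequence. Its points are distinct and lie in blocks. Delete the example witnessed by the constant function, if there is one, and let $N$ examples remain. Assign to each witness a leaf that it comes from, and group the examples by leaf.

Two witnesses in one group disagree at the earlier of their two points. So all points of a group except the last are free for its leaf, and a group has at most $b^2+1$ points. Order the groups by their last examples. The last witness of a group then agrees with all examples of the earlier groups.

The group sizes fall into at most $3\Lambda$ ranges $[s,2s)$, with $s$ a power of two. Choose the range containing the most examples, and keep $s$ points from each of its $d$ groups. This is a configuration that occurs, and $sd\ge N/(6\Lambda)$. Hence $N<3264b^2\Lambda^2$, and $\mathrm{ELdim}(\mathcal H,0)\le3300b^2\Lambda^2$.

**The adversary.** Let $g=\lfloor l/n\rfloor$, and start at the empty string. At node $v$, show the points of its block. Move to $v1$ as soon as $g$ of them are hits, and move to $v0$ if the block ends with fewer hits. Stop at a leaf or at a string of length $n$. There are at most $ng\le l$ hits.

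Suppose the run reaches a leaf $z$. The hypothesis of $z$ that matches the labels on its free points has lead at least $bg-w>r$, contrary to Lemma 6(a). So the run shows at least $n-b\ge n/2$ complete blocks. The constant function has lead $0$, and Lemma 6(b) finishes the proof. ∎

### Proof of Lemma 5

Put $n=l+1$ and $\mu=m+1$. For a large absolute constant $C_1$, let $t$ be the least positive integer such that, with $K=\lceil\log_2(2t)\rceil$,
$$t\ge C_1\Big((n+\mu)K^2+(n+\mu)^{1/4}\sqrt{n\mu K}\Big).\tag{7}$$
This $t$ has the order claimed in the lemma. Set
$$g=\Big\lfloor\frac t{10^6K(n+\mu)}\Big\rfloor,\qquad\eta=\frac{4K}g\le1,\qquad w=\Big\lceil\frac{1300n\mu}t\Big\rceil,\qquad b=\Big\lceil\frac{80w\mu}t\Big\rceil .$$

Suppose that $\mathcal H^l$ has an $(l,t)$-difficult tree. We walk down from its root. At step $\tau$ we see a point $x_\tau$ and the dashed label $c_\tau$. We either *pass*, by taking the dashed edge, or *bet*, by taking the solid edge labeled $-c_\tau$. We stop after $t$ steps or after $n$ bets. Since the tree is $(l,t)$-difficult, we do not reach a leaf earlier.

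Let $U$ be the set of bets, and let $E_h$ be the set of steps with $h(x_\tau)\ne c_\tau$. Call $h\in\mathcal H$ *bad* if $|E_h\cap U|>|E_h|/2$. We construct a walk with fewer than $t/2$ passes and no bad hypothesis.

Such a walk has $n$ bets. Every $h$ then disagrees with its labels in $|U\setminus E_h|+|E_h\setminus U|\ge n$ steps. The points on a path are distinct, since both labels are realizable at each node. So the path is not $\mathcal H^l$-realizable, which is the desired contradiction.

For $S\subseteq[t]$, let $D_\tau(S)=1$ if some $h$ has $\tau\in E_h$ and $E_h\cap S\cap[\tau-1]=\emptyset$. Otherwise, and for steps that are not taken, let $D_\tau(S)=0$. The function $D_\tau$ is known before the move at step $\tau$. It is nonincreasing in $S$ and depends only on $S\cap[\tau-1]$. For every $S$,
$$\sum_{\tau\in S}D_\tau(S)\le\mu,\tag{8}$$
because the examples $(x_\tau,c_\tau)$ counted here form a triangular sequence.

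We bet unless one of three tests vetoes the step. The tests are deterministic, and the random sets below do not affect the walk. A set of *rate* $\rho$ contains each element of $[t]$ independently with probability $\rho$.

**Test 1: small sets.** Veto $\tau$ if some $h$ has $\tau\in E_h$ and $|E_h\cap[\tau]|\le g$. Then every bad $h$ has $|E_h|>g$.

For $S$ of rate $1/g$, a vetoed step is counted in (8) with probability at least $\frac1g(1-\frac1g)^{g-1}\ge\frac1{3g}$. So this test vetoes at most $3g\mu$ steps.

**Test 2: large sets.** Let $\lambda=300n/t\le1/2$ and $\theta=30\mu/t$, and let $S$ have rate $1/2$. Put $\phi_i=1+15D_i(S)$ if step $i$ is a bet, and $\phi_i=1-\lambda\mathbf 1[i\in S]D_i(S)$ if it is a pass. Define
$$Y_\tau=\mathbb E\prod_{i\le\tau}\phi_i,\qquad p_\tau=\frac1{Y_{\tau-1}}\,\mathbb E\Big[D_\tau(S)\prod_{i<\tau}\phi_i\Big].$$
Veto $\tau$ if $p_\tau>\theta$.

A bet multiplies $Y$ by $1+15p_\tau$, and a pass multiplies it by $1-\lambda p_\tau/2$. If this test vetoes $N$ steps, the final value satisfies $\ln Y\le15\theta n-\lambda\theta N/2$. By (8), the factors $\phi_i$ of the passes have product at least $e^{-1.5\lambda\mu}$ for every $S$. Therefore
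$$N\le30n/\lambda+3\mu/\theta=t/5.$$

If $h$ is bad, the event $S\cap E_h=\emptyset$ gives $Y\ge2^{-|E_h|}16^{|E_h|/2}e^{-1.5\lambda\mu}$. Hence $|E_h|\ln2\le900n\mu/t$, and $|E_h|\le w$.

**Containers.** For $I\subseteq[t]$, let $\mathrm{Op}(I)$ be the set of steps $\tau$ with $\Pr[D_\tau(S\setminus I)=1]\ge1/2$, where $S$ has rate $1/g$. This set grows with $I$. Applying (8) to $S\setminus I$ and taking expectations gives
$$|\mathrm{Op}(I)|\le|I|+2g\mu.\tag{9}$$

For $A\subseteq[t]$, let $\mathrm{Con}(A)$ be the longest initial segment of $\{\tau:D_\tau(A)=1\}$ that is contained in some $\mathrm{Op}(I)$ with $|I|\le w$. Whether $\tau\in\mathrm{Con}(A)$ is known before the move at step $\tau$.

Let $\pi$ be the law of a union of $K$ independent sets of rate $1/g$. Say that $A$ *fits* $h$ if $A\cap E_h=\emptyset$ and $E_h\subseteq\mathrm{Con}(A)$. If $|E_h|\le w$, then
$$\pi\{A\text{ fits }h\}\ge\tfrac12\,2^{-2K|E_h|/g}.\tag{10}$$
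To see this, note that $A$ avoids $E_h$ with probability $(1-1/g)^{K|E_h|}\ge2^{-2K|E_h|/g}$. Conditionally on this event, $A$ is a union of $K$ independent copies of $S\setminus E_h$. Each $\tau\notin\mathrm{Op}(E_h)$ then has $D_\tau(A)=1$ with probability at most $2^{-K}\le1/(2t)$. So with conditional probability at least $1/2$, we have $\mathrm{Con}(A)=\{\tau:D_\tau(A)=1\}\supseteq E_h$.

**Test 3: intermediate sets.** An *expert* is a tuple $v=(A;s_1,\dots,s_j)$ with $A\subseteq[t]$ and $1=s_1<\dots<s_j\le t$. Its *parent* is obtained by deleting $s_j$.

Let $S$ be a uniformly random subset of $\{s_j,\dots,t\}$. For $s_j\le\tau\le t+1$, let $N_{v,\tau}(S)$ count the bets $i\in\mathrm{Con}(A)$ with $s_j\le i<\tau$ and $D_i(A\cup S)=1$. Put
$$F_{v,\tau}(S)=16^{\min\{g,\,N_{v,\tau}(S)\}},\qquad Z_{v,\tau}=\mathbb E F_{v,\tau}(S).$$
Let $\nu_{v,\tau}$ be the law with density $F_{v,\tau}/Z_{v,\tau}$ relative to the uniform law, and put
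$$q_{v,\tau}=\mathbf 1[\tau\in\mathrm{Con}(A)]\cdot\nu_{v,\tau}\{S:D_\tau(A\cup S)=1\}.$$

The weight of $v$ is $\omega_{v,\tau}=\omega_{v,s_j}Z_{v,\tau}^\eta$. The initial weight $\omega_{v,s_j}$ is $\pi(A)$ if $j=1$. Otherwise it is $1/(2t)$ times the parent's weight at time $s_j$. For $\tau<s_j$, set $\omega_{v,\tau}=q_{v,\tau}=0$. Veto $\tau$ if
$$\sum_v\omega_{v,\tau}\,q_{v,\tau}>\frac1{15\eta n}.$$

Weights never decrease. A bet at step $\tau$ raises the weight of $v$ by at most $15\eta\,\omega_{v,\tau}q_{v,\tau}$, so all bets together add at most $1$. The initial weights of the children of an expert sum to at most half of its final weight. The total final weight $\Omega$ therefore satisfies $\Omega\le2+\Omega/2$, that is,
$$\Omega\le4.\tag{11}$$

**No hypothesis is bad.** Suppose $h$ is bad, and let $f=|E_h|$. Tests 1 and 2 give $g<f\le w$. Cut $[t]$ into $j=\lceil f/g\rceil$ intervals, starting at $s_1,\dots,s_j$, each containing at most $g$ steps of $E_h$. Let $A$ fit $h$.

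Suppose the $i$-th interval contains $f_i$ steps of $E_h$, of which $u_i$ are bets. Consider the event that $S$ avoids these $f_i$ steps. It shows that the expert $(A;s_1,\dots,s_i)$ has $Z\ge2^{-f_i}16^{u_i}$ at the end of the interval. Since $\sum_iu_i>f/2$, the final weight of $(A;s_1,\dots,s_j)$ is at least
$$\pi(A)(2t)^{-(j-1)}2^{\eta f}\ge\pi(A)\,2^{3Kf/g}.$$
Summing over $A$ and using (10) gives $\Omega\ge\frac12 2^{Kf/g}\ge t$, contrary to (11).

It remains to count the vetoes of Test 3. Call $Q$ *$A$-independent* if $Q\subseteq\mathrm{Con}(A)$ and $D_\tau(A\cup Q)=1$ for all $\tau\in Q$. This property passes to subsets.

**Lemma 7.** *There is a set $G$ with $|G|\le4g\mu+t/10$ such that, for every $A$, every $A$-independent set disjoint from $G$ has fewer than $b$ elements.*

*Proof.* Start with $G_0=\emptyset$. While some $\mathrm{Con}(A)$ has more than $2w$ elements outside $G_0$, add it to $G_0$. After $i$ additions, $G_0\subseteq\mathrm{Op}(I)$ for some $I$ with $|I|\le iw$. By (9), $2iw\le|G_0|\le iw+2g\mu$. So the process ends with $|G_0|\le4g\mu$.

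Next take a maximal family of disjoint sets $Q_1,\dots,Q_j\subseteq[t]\setminus G_0$ of size $b$, where each $Q_i$ is $A_i$-independent for some $A_i$. Let $G=G_0\cup\bigcup_iQ_i$. It suffices to show that $jb\le t/10$. We may assume $j\ge1$, and then $b\le2w$.

Select each index independently with probability $\rho=b/(4w)$. From each selected $Q_i$, keep the elements that lie in no $\mathrm{Con}(A_{i'})$ with $i'\ne i$ selected. Let $Q^*$ be the set of kept elements. Each $\mathrm{Con}(A_{i'})$ meets $\bigcup_iQ_i$ in at most $2w$ elements, so
$$\mathbb E|Q^*|\ge\rho jb-2\rho^2jw=\frac{jb^2}{8w}.$$

Let $\tau\in Q^*\cap Q_i$, and let $h$ witness $D_\tau(A_i\cup Q_i)=1$. Every earlier step $\sigma\in E_h$ has $D_\sigma(A_i)=1$. Since $\mathrm{Con}(A_i)$ is an initial segment containing $\tau$, such a step lies in $\mathrm{Con}(A_i)\setminus Q_i$. This set is disjoint from $Q^*$, so $D_\tau(Q^*)=1$.

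By (8), $|Q^*|\le\mu$ always. Hence $jb\le8w\mu/b\le t/10$. ∎

**Lemma 8.** *Every expert $v=(A;s_1,\dots,s_j)$ satisfies $\sum_{\tau\in[t]\setminus G}q_{v,\tau}\le8b+60g^2$.*

*Proof.* Divide $\{s_j,\dots,t\}$ into at most $4g+1$ phases according to $p(\tau)=\lfloor\log_2Z_{v,\tau}\rfloor$. Let $\nu^p$ be $\nu_{v,\tau}$ for the last $\tau$ in phase $p$. Since $F_{v,\tau}$ is nondecreasing in $\tau$, we have $\nu_{v,\tau}\le2\nu^{p(\tau)}$. The density of $\nu^p$ is at most $16^g$, so its relative entropy with respect to the uniform law is at most $3g$.

We couple these laws. Let $\xi_{s_j},\dots,\xi_t$ be independent and uniform on $[0,1]$. Generate $S^p\sim\nu^p$ in increasing order: include $i$ if $\xi_i\le\rho^p_i$, where $\rho_i^p$ is the conditional probability of including $i$ given the earlier choices for $S^p$. Let $S^*=\{i:\xi_i\le1/4\}$. By Pinsker's inequality and the chain rule for relative entropy,
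$$\mathbb E|S^*\setminus S^p|=\sum_i\mathbb E\big(\tfrac14-\rho_i^p\big)_+\le\sum_i\mathbb E\big(\tfrac12-\rho_i^p\big)^2\le\tfrac32g.$$

Let $Q$ consist of the steps $\tau\in(\mathrm{Con}(A)\cap S^*)\setminus G$ that lie in every $S^p$ and satisfy $D_\tau(A\cup S^{p(\tau)})=1$. Since $Q\subseteq S^p$ for all $p$, the set $Q$ is $A$-independent. So $|Q|\le b$ by Lemma 7.

The event $\tau\in S^*$ is independent of $D_\tau(A\cup S^{p(\tau)})$, which depends only on the $\xi_i$ with $i<\tau$. Therefore
$$b\ge\mathbb E|Q|\ge\frac18\sum_{\tau\notin G}q_{v,\tau}-\frac32g(4g+1),$$
and the lemma follows. ∎

By Lemma 8 and (11), Test 3 vetoes at most $60\eta n(8b+60g^2)$ steps outside $G$. The total number of passes is thus at most
$$\frac{3t}{10}+\big(7g\mu+14400Kng\big)+\frac{1920Knb}g.$$
The middle term is below $t/20$ by the choice of $g$. The last term is
$$O\Big(\frac{K^2n(n+\mu)}t+\frac{K^2n^2\mu^2(n+\mu)}{t^3}\Big),$$
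which is below $t/10$ by (7) when $C_1$ is large. So there are fewer than $t/2$ passes. This proves Lemma 5. ∎

### Proof of Theorem 3

Lemma 5 gives the upper bound $\tilde O(m+m^{3/4}l^{1/2})$ for every $r\ge0$. For $r\ge1$, Theorem 1 with $k=1$ gives $O(m+ml/r)$. For $r=0$ the minimum in the statement equals $m^{3/4}l^{1/2}$. This proves the upper bound.

For the lower bound, by (6) we may assume that $m$ is large. Set
$$b=\Big\lfloor\frac{\sqrt m}{120\ln m}\Big\rfloor,\qquad n=\Big\lfloor\frac14\min\Big\{\sqrt{lb},\ \frac{lb}{r+1}\Big\}\Big\rfloor\le m.$$
The minimum in the statement is $O((n+1)b\log^2m)$. If $n<2b\ln m$, the claim therefore follows from (6).

Otherwise $2n+b\ln n+2\le3n$ and $l/n\ge2$, so
$$b\lfloor l/n\rfloor\ge\frac{lb}{2n}\ge\max\{8n,\,2(r+1)\}>r+3n.$$
Also $3300b^2\ln^2(nb)\le m$. Lemma 4 gives $W(0,m,l,r)\ge nb/2$, which together with (6) completes the proof. ∎
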